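# A Sharp Trade-off between Control Cost and Event Rate for Parameter Switching in Cybersecurity Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lu and Lang drive push-based cyber defense dynamics to zero at a target exponential speed by switching each node between a cheap and an expensive defense. They ask whether a better trigger rule exists. We determine how much better any rule can be. Consider a strongly connected network with known parameters and a target strictly between the speeds of the two defenses. Let $C(f)$ be the least long-run cost when each node switches at most $f$ times per unit time on average. We prove

$$\frac{\kappa}{(f+8Q)^2}\le C(f)-C^*\le\frac{\kappa}{(f-8Q)^2},$$

the lower bound for all $f>0$ and the upper bound for $f\ge12Q$. The quantities $C^*$, $\kappa$ and $Q<1$ are explicit in terms of one convex program. The lower bound covers all switching rules, while the upper bound uses periodic pulses that never observe the state. As the cost approaches $C^*$, the original trigger rule can need arbitrarily many times the optimal event rate.

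## 1 Introduction

Cybersecurity dynamics describes attack and defense through the evolving compromise probabilities of all computers in a network. In the preventive and reactive model [2,3], a stronger reactive defense removes an attack faster, but it is expensive to keep running.

Liu, Lu and Lang [1] therefore let each node use the strong defense only part of the time. Their event-based rule keeps a target convergence speed and is Zeno-free: the times between a node's events are bounded away from zero. Their first open problem asks for a rule that saves more resources. Such a rule spends two resources, time in the expensive setting and switching events. We determine the trade-off between them.

### 1.1 Our Contributions

We use the model and cost of [1], measured over an infinite horizon. The network is strongly connected, its parameters are known, and the target speed lies strictly between those of the two defenses. Remark 1 treats other graphs. Let $C^*$ be the optimal cost when fractional defense levels are allowed.

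- **A lower bound for all rules (Theorem 1).** A rule that meets the target with at most $f$ events per node per unit time costs at least $C^*+\kappa/(f+8Q)^2$. The rule may be centralized, randomized or aperiodic.
- **A matching construction (Theorem 2).** For $f\ge12Q$, periodic pulses with a common center cost at most $C^*+\kappa/(f-8Q)^2$.
- **The optimal event rate (Corollary 1).** The least event rate that gives cost $C^*+\varepsilon$ is $\sqrt{\kappa/\varepsilon}$ up to an *additive* error of $12Q$. This holds for every $\varepsilon>0$ and every network size. We also characterize the networks on which a finite event rate attains $C^*$.
- **A separation (Theorem 3).** Under non-saturation and non-resonance conditions, we prove a separate asymptotic lower bound for the rule of [1], however its weights and threshold ratio are tuned. On three-node paths, its event rate exceeds the optimum by an unbounded factor as $\varepsilon\to0$.

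The main step is an inequality for two binary signals (Lemma 3). Among all pairs with given means and a given bound on both event rates, centered pulses minimize the mean square of the integrated difference, after the means are removed. One schedule is therefore optimal on all edges at once. This is why a problem with $2^n$ modes has a closed-form constant.

### 1.2 Related Work

Optimal constant curing rates can be found by geometric programming [4], and the problem is related to matrix balancing [5]. Hutson, Shen and Vickers [6] showed, for parabolic equations, that time variation in the zeroth-order coefficient cannot lower the principal growth rate below that of the averaged equation. Mierczyński [7] bounded growth rates of cooperative systems by summing logarithms of the coordinates. Our Lemmas 1 and 2 adapt these ideas, and we do not claim the inequality $C(f)\ge C^*$ as a new principle.

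The closest quantitative result we know is that of Monmarché, Schreiber and Strickler [8]. They expand the Lyapunov exponent of a *given* periodic signal at high frequency, to second order when there are two modes. Frequency dependence is also studied in [9], and optimization of periodic eigenvalues by rearrangement in time in [10]. In optimal control, [11,12,13] bound from above the loss caused by rounding, dwell times or penalties on switching. We optimize over all signals and obtain matching bounds whose relative error does not depend on the dimension.

Centered pulse-width modulation and the calculation of its ripple are classical in power electronics [14]. Synchronous curing pulses on networks were studied in [15] under a different cost. The proof of Lemma 3 uses the standard verification-function method of optimal control, with a function built for this problem.

### 1.3 Paper Outline

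Section 2 states the problem. Section 3 designs the pulse rule and proves both bounds. Section 4 compares them with the rule of [1]. Section 5 lists open problems.

## 2 Problem Statement

### 2.1 Review of the Switched Defense Dynamics

Let $G=(V,E)$ be a strongly connected directed graph without loops, with $n\ge2$ nodes. An undirected edge counts as two directed edges. Put $N_v=\{u:(u,v)\in E\}$, and let $\gamma_{uv}\in(0,1]$ be the attack parameter of the edge $(u,v)$. The compromise probabilities satisfy

$$\dot i_v=-\beta_v(t)i_v+(1-i_v)\Big[1-\prod_{u\in N_v}(1-\gamma_{uv}i_u)\Big],\qquad i(0)\in(0,1]^n. \tag{1}$$

The two defense levels are $0<\beta_-<\beta_+\le1$. We write

$$\beta_v(t)=\beta_-+\Delta\sigma_v(t),\qquad \Delta=\beta_+-\beta_-,\qquad \sigma_v(t)\in\{0,1\}.$$

Let $K_{vu}=\gamma_{uv}$ on edges and $K_{vu}=0$ elsewhere, and let $\lambda$ be the spectral radius of $K$. As in [1], the target speed $\iota>0$ lies between the speeds of the two defenses:

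$$\beta_--\lambda<\iota<\beta_+-\lambda. \tag{2}$$

These are our standing assumptions.

The attack term in (1) is at most $(Ki)_v$. By the comparison principle for cooperative systems, $i(t)\le x(t)$ whenever $x(0)\ge i(0)$ and

$$\dot x=(K-\operatorname{diag}\beta(t))\,x. \tag{3}$$

We call the rule of [1] the *threshold rule*. It has weights $P_v>0$ and a ratio $L\in(0,1)$. Node $v$ starts at $\beta_+$ exactly when $i_v(0)\ge P_v$. It switches to $\beta_+$ when $i_v(t)$ reaches $P_ve^{-\iota t}$, and to $\beta_-$ when $i_v(t)$ falls to $LP_ve^{-\iota t}$.

### 2.2 Problem Statement: Least Cost at a Given Event Rate

A *signal* is a right-continuous map $\sigma:[0,\infty)\to\{0,1\}^n$ with finitely many jumps on bounded intervals. Let $J_v(t)$ count the jumps of $\sigma_v$ in $(0,t]$. Define

$$\operatorname{cost}(\sigma)=\limsup_{t\to\infty}\frac1{nt}\sum_v\int_0^t\sigma_v,\qquad \operatorname{rate}(\sigma)=\max_v\,\limsup_{t\to\infty}\frac{J_v(t)}t.$$

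The signal is *effective* if $\limsup_{t\to\infty}t^{-1}\ln\|i(t)\|_1\le-\iota$. We study

$$C(f)=\inf\{\operatorname{cost}(\sigma):\ \sigma\text{ is effective and }\operatorname{rate}(\sigma)\le f\}.$$

Every run of a Zeno-free rule produces a signal. A lower bound on $C(f)$ thus applies run by run, whatever information the rule uses. A positive lower bound on inter-event times, as in [1], implies a finite rate.

### 2.3 Notations

| Symbol | Meaning |
|---|---|
| $f$ | bound on each node's event rate |
| $d_v,\ C^*$ | optimal fractional defense levels and their mean |
| $q_{uv},\ w_{uv},\ \mu_v$ | scaled attack rates, edge weights and multipliers (Lemma 1) |
| $Q$ | largest total scaled attack rate into a node |
| $\psi,\ \kappa$ | edge penalty and network constant, defined in (6) |
| $\langle F\rangle$ | time average of $F$ |
| $\phi(s)$ | $e^s-1-s$ |
| $y_+$ | $\max(y,0)$ |

## 3 A Centered Pulse Method and Its Optimality

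### 3.1 Designing the Centered Pulse Rule

Let $C^*$ be the minimum of $\frac1n\sum_vd_v$ over $d\in[0,1]^n$ and $p\in(0,\infty)^n$, subject to

$$\iota+\sum_{u\in N_v}\gamma_{uv}\frac{p_u}{p_v}\le\beta_-+\Delta d_v\qquad(v\in V). \tag{4}$$

**Lemma 1.** *There are a minimizer $(d,p)$ and numbers $\mu_v>0$ such that, with*

$$q_{uv}=\gamma_{uv}p_u/p_v,\qquad Q_v=\sum_{u\in N_v}q_{uv},\qquad w_{uv}=\mu_vq_{uv},$$

*the following hold for every $v$.*

*(a) $Q_v=\beta_-+\Delta d_v-\iota$.*

*(b) The total $w$-weights entering and leaving $v$ both equal $\mu_vQ_v$.*

*(c) $(1-\mu_v)(c-d_v)\ge0$ for all $c\in[0,1]$. In particular, $\mu_v=1$ if $0<d_v<1$.*

*Conversely, these conditions imply optimality.*

*Proof.* The program is convex in $(d,\ln p)$. By (2), the Perron vector of $K$ with $d$ close to $\mathbf 1$ is strictly feasible. Strong connectivity bounds all feasible ratios $p_u/p_v$, so the minimum is attained. The Karush–Kuhn–Tucker conditions are therefore necessary and sufficient.

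Scale the objective to $\Delta\sum_vd_v$, and let $\mu_v\ge0$ be the multipliers of (4). The conditions in $\ln p$ and in $d$ are (b) and (c).

If $d=0$, then $Kp\le(\beta_--\iota)p$, which contradicts (2). So (c) gives some $\mu_v\ge1$. By (b), $\mu_v>0$ implies $\mu_u>0$ for all $u\in N_v$. All multipliers are thus positive, and complementary slackness gives (a). ∎

Fix such a solution and put $Q=\max_vQ_v$. By (a),

$$Q\le\beta_+-\iota<1,\qquad \Delta|d_u-d_v|\le Q\quad\text{for all }u,v. \tag{5}$$

For $c,c'\in[0,1]$, put $a=\min(c,c')$ and $b=1-\max(c,c')$. Define

$$\psi(c,c')=(c-c')^2(a^2-ab+b^2),\qquad \kappa=\frac{\Delta}{6n}\sum_{(u,v)\in E}w_{uv}\,\psi(d_u,d_v). \tag{6}$$

**Definition 1 (centered pulse rule).** Let $T=2/f$. For $c\in[0,1]$, let $\Pi_c$ be the indicator function of

$$\bigcup_{k\in\mathbb Z}\,[\,kT-cT/2,\ kT+cT/2\,).$$

The rule with *duty cycles* $(c_v)_{v\in V}$ sets $\sigma_v=\Pi_{c_v}$.

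Its event rate is at most $f$, and each node's inter-event times are bounded away from zero. A node needs only its duty cycle and a common clock.

### 3.2 Analyzing an Arbitrary Switching Rule

**Theorem 1.** *Let $G$ be strongly connected and assume (2). For every $f>0$, every effective signal of event rate at most $f$ satisfies*

$$\operatorname{cost}(\sigma)\ge C^*+\frac{\kappa}{(f+8Q)^2}.$$

We use two elementary inequalities, valid for $s\in\mathbb R$ and $m>0$:

$$\min(s^2,m^2)\le(2+m)\phi(s),\qquad |e^s-1|\le\phi(s)+\sqrt{2\phi(s)}. \tag{7}$$

For $s\ge0$, both follow from $\phi(s)\ge s^2/2$. For $s=-y<0$, the first follows from $\phi(-y)\ge y^2/(2+y)$, which is equivalent to $(2+y)e^{-y}\ge2-y$. The second follows from $\phi(s)=-x-\ln(1-x)\ge x^2/2$, where $x=1-e^s$.

For $z\in\mathbb R^n$, put

$$r_v(z)=\sum_{u\in N_v}q_{uv}(e^{z_u-z_v}-1).$$

Lemma 1(b) gives $\sum_Ew_{uv}(z_u-z_v)=0$, so

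$$\sum_v\mu_vr_v(z)=\sum_Ew_{uv}\,\phi(z_u-z_v). \tag{8}$$

For a fixed signal, $\langle F\rangle$ means $\lim_jt_j^{-1}\int_0^{t_j}F$. The sequence $t_j\to\infty$ is thinned so that all the averages we use converge.

**Lemma 2.** *Let $\sigma$ be effective and put $z_v(t)=\ln(i_v(t)/p_v)+\iota t$. All differences $z_u-z_v$ are bounded, and*

$$\dot z_v=\Delta(d_v-\sigma_v)+r_v(z)+o(1)\qquad(t\to\infty). \tag{9}$$

*Put $\mathcal E_v=\sum_{u\in N_v}q_{uv}\langle\phi(z_u-z_v)\rangle$ and $R_v=\langle|r_v|\rangle$. There is $\theta\ge0$ such that*

$$\Delta(\langle\sigma_v\rangle-d_v)=\langle r_v\rangle+\theta,\qquad R_v\le\mathcal E_v+\sqrt{2Q\mathcal E_v}, \tag{10}$$

$$X:=\sum_v\mu_v(\mathcal E_v+\theta)\le n\Delta\,(\operatorname{cost}(\sigma)-C^*). \tag{11}$$

*Proof.* The state stays positive because $\dot i_v\ge-\beta_+i_v$. Since $i(t)\to0$, the attack term in (1) equals $(1-o(1))(Ki)_v$. For large $t$, comparison gives

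$$e^{-\beta_+}e^{K/2}\,i(t)\le i(t+1)\le e^K\,i(t).$$

All entries of $e^{K/2}$ are positive, so the ratios $i_u/i_v$ are bounded. Dividing (1) by $i_v$ and using Lemma 1(a) gives (9).

The number $\theta=-\langle\dot z_v\rangle$ is the same for all $v$, and it is nonnegative because $\sigma$ is effective. Averaging (9) gives the identity in (10). The bound on $R_v$ follows from (7) and Cauchy–Schwarz.

Finally, (8), (10) and Lemma 1(c) give

$$X=\Delta\sum_v\mu_v(\langle\sigma_v\rangle-d_v)\le\Delta\sum_v(\langle\sigma_v\rangle-d_v),$$

which implies (11). ∎

Excess cost therefore pays for fluctuations of $z_u-z_v$ along edges. The next lemma shows how much fluctuation a bounded event rate forces.

**Lemma 3 (two signals).** *Let $0\le d_2\le d_1\le1$, $\delta=d_1-d_2$ and $\psi=\psi(d_1,d_2)$. Let $\sigma_1,\sigma_2$ be binary signals, each of event rate at most $f$. Suppose a bounded Lipschitz function $s$ satisfies*

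$$\dot s=\Delta(\delta-\sigma_1+\sigma_2)+\rho.$$

*Put $\xi=\max_{j=1,2}|\langle\sigma_j\rangle-d_j|$. For every $m\ge\Delta\delta/f$,*

$$\langle\min(s^2,m^2)\rangle\ge\frac{\Delta^2\psi}{3f^2}-\frac{\Delta\sqrt\psi}{f^2}\big(\langle|\rho|\rangle+\Delta\xi\big).$$

*Proof.* If $\delta\in\{0,1\}$, then $\psi=0$ and there is nothing to prove. Otherwise put $a=d_2$ and $b=1-d_1$, so that $a+b=1-\delta$. Define

$$A=\frac{\Delta\delta a}f,\qquad B=\frac{\Delta\delta b}f,\qquad U(y)=\min\{y^2,\max(A,B)^2\}\le\min(y^2,m^2).$$

The verification function is

$$W(t)=\int_0^{s(t)}\Big[\delta U(y)+\sigma_2(t)(A^2-y^2)_++(1-\sigma_1(t))(B^2-y^2)_+\Big]dy.$$

Let $D(t)$ be the integrand at $y=s(t)$. Then $0\le D\le A^2+B^2$, and $\dot W=D\dot s$ between events.

An event of $\sigma_2$ changes $W$ by at most $\frac23A^3$, and an event of $\sigma_1$ changes it by at most $\frac23B^3$. Since $W$ is bounded, $\langle D\dot s\rangle\le\frac23f(A^3+B^3)$. Hence

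$$\Delta\langle D\,(\delta-\sigma_1+\sigma_2)\rangle\le\tfrac23f(A^3+B^3)+(A^2+B^2)\langle|\rho|\rangle. \tag{12}$$

We claim that at every time

$$\delta(1-\delta)U(s)+D\,(\delta-\sigma_1+\sigma_2)\ge\delta\big[\sigma_2A^2+(1-\sigma_1)B^2\big]. \tag{13}$$

The four cases are as follows.

| $(\sigma_1,\sigma_2)$ | Left side of (13) | Right side |
|---|---|---|
| $(1,0)$ | $0$ | $0$ |
| $(1,1)$ | $\delta[U+(A^2-s^2)_+]$ | $\delta A^2$ |
| $(0,0)$ | $\delta[U+(B^2-s^2)_+]$ | $\delta B^2$ |
| $(0,1)$ | $2\delta U+(1+\delta)[(A^2-s^2)_++(B^2-s^2)_+]$ | $\delta(A^2+B^2)$ |

Each case follows from $U(s)+(A^2-s^2)_+\ge A^2$ and the same inequality for $B$.

Multiply (13) by $\Delta$ and average. Since $\Delta\delta(aA^2+bB^2)=f(A^3+B^3)$, the right side is at least $f(A^3+B^3)-\Delta\xi(A^2+B^2)$. Subtracting (12) gives

$$\Delta\delta(a+b)\langle U(s)\rangle\ge\tfrac13f(A^3+B^3)-(A^2+B^2)\big(\langle|\rho|\rangle+\Delta\xi\big).$$

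Divide by $\Delta\delta(a+b)$. The lemma follows from

$$\frac{a^3+b^3}{a+b}=a^2-ab+b^2,\qquad \frac{a^2+b^2}{a+b}\le\sqrt{a^2-ab+b^2}.$$

The last inequality is the Cauchy–Schwarz bound $(a^2+b^2)^2\le(a+b)(a^3+b^3)$. ∎

*Proof of Theorem 1.* Write $\psi_{uv}=\psi(d_u,d_v)$ and

$$\eta=\frac Qf,\qquad M=\frac{n\Delta\kappa}{f^2}=\frac{\Delta^2}{6f^2}\sum_Ew_{uv}\psi_{uv}. \tag{14}$$

On each edge, label the endpoints so that $d_1\ge d_2$. Apply Lemma 3 to $s=z_1-z_2$ with $m=\eta$, which (5) permits. By (9) and (10),

$$\langle|\rho|\rangle\le R_u+R_v,\qquad \Delta\xi\le R_u+R_v+\theta.$$

Multiply by $w_{uv}/2$, sum over the edges, and use (7):

$$M\le\Big(1+\frac\eta2\Big)X+\frac\Delta{f^2}\sum_Ew_{uv}\sqrt{\psi_{uv}}\,\Big(R_u+R_v+\frac\theta2\Big).$$

We split the last sum using the bound on $R_v$ in (10). Since $\Delta\sqrt{\psi_{uv}}\le Q$, Lemma 1(b) gives

$$\frac\Delta{f^2}\sum_Ew_{uv}\sqrt{\psi_{uv}}\,\Big(\mathcal E_u+\mathcal E_v+\frac\theta2\Big)\le2\eta^2X.$$

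Cauchy–Schwarz and Lemma 1(b) give

$$\frac\Delta{f^2}\sum_Ew_{uv}\sqrt{\psi_{uv}}\,\big(\sqrt{2Q\mathcal E_u}+\sqrt{2Q\mathcal E_v}\big)\le\frac2f\sqrt{6M}\sqrt{2Q^2X}\le7\eta\sqrt{MX}.$$

Therefore

$$\sqrt M\,\big(\sqrt M-7\eta\sqrt X\big)\le(1+\eta/2+2\eta^2)X.$$

If $\sqrt M>(1+8\eta)\sqrt X$, the left side exceeds $(1+8\eta)(1+\eta)X$, a contradiction. Thus $X\ge M/(1+8\eta)^2$, and (11) completes the proof. ∎

### 3.3 Analyzing the Centered Pulse Rule

**Theorem 2.** *Let $G$ be strongly connected and assume (2). For every $f\ge12Q$, there are duty cycles for which the centered pulse rule gives $\|i(t)\|_1=O(e^{-\iota t})$ from every initial state, and*

$$\operatorname{cost}(\sigma)\le C^*+\frac{\kappa}{(f-8Q)^2}.$$

*Proof.* Keep the notation (14), so $\eta\le1/12$. Averages are now taken over one period $T=2/f$.

Call $v$ *free* if $0<d_v<1$. If no node is free, take $\sigma=d$. Then $pe^{-\iota t}$ solves (3) and the cost is $C^*$. Assume from now on that some node is free. Let $I_v=[0,1]$ for free nodes and $I_v=\{d_v\}$ for the others.

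*Step one: the ripple of a pulse.* Let $h_c(t)=\Delta\int_0^t(c-\Pi_c)$. This function is odd and $T$-periodic, so it has mean zero. On $[0,T/2]$,

$$h_c(t)=-\Delta\min\{(1-c)t,\ c(T/2-t)\}.$$

Consequently,

$$h_0=h_1=0,\qquad |h_c-h_{c'}|\le\Delta|c-c'|/f. \tag{15}$$

For $c\ge c'$, define $\delta,a,b,A,B$ as in Lemma 3, with $(c,c')$ in place of $(d_1,d_2)$. On $[0,T/2]$, the function $h_c-h_{c'}$ moves linearly through the values $0,-A,B,0$. The three pieces take fractions $a,\delta,b$ of this interval. Hence

$$\langle(h_c-h_{c'})^2\rangle=\frac{aA^2+\delta(A^2-AB+B^2)+bB^2}3=\frac{\Delta^2\psi(c,c')}{3f^2}. \tag{16}$$

So centered pulses give equality in Lemma 3 when $\rho=0$ and $\xi=0$.

*Step two: choosing the duty cycles.* Let $\Lambda(s)$ be the projection of $e^s-1$ onto $[-\frac25,\frac25]$. Consider the triples $(\zeta,c,g)$ in which $\zeta\in[-1,1]^n$, $c\in\prod_vI_v$, and each $g_v$ is a $T$-periodic, $Q$-Lipschitz function of mean zero. They form a compact convex set in the uniform norm. For such a triple, put

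$$z_v=\zeta_v+h_{c_v}+g_v,\qquad \tilde r_v=\sum_{u\in N_v}q_{uv}\Lambda(z_u-z_v),\qquad \nu_v=\langle\tilde r_v\rangle-\Delta(c_v-d_v).$$

Map the triple to

$$\hat\zeta_v=\operatorname{proj}_{[-1,1]}(\zeta_v+\nu_v),\qquad \hat c_v=\operatorname{proj}_{I_v}(c_v+\zeta_v),$$

$$\hat g_v(t)=\int_0^T\Big(\frac12-\frac\tau T\Big)\tilde r_v(t-\tau)\,d\tau.$$

The function $\hat g_v$ has mean zero and derivative $\tilde r_v-\langle\tilde r_v\rangle$. The kernel has $L^1$ norm $T/4$, and $|\tilde r_v|\le2Q/5$. Thus $\hat g_v$ is $Q$-Lipschitz and $|\hat g_v|\le\eta/5$.

The map is continuous, so Schauder's theorem gives a fixed point. At this point, $\nu_v>0$ forces $\zeta_v=1$, and $\nu_v<0$ forces $\zeta_v=-1$. There are three cases.

- If $\zeta_v>0$, then $c_v=\max I_v\in\{0,1\}$ and $0\le\Delta(c_v-d_v)\le\langle\tilde r_v\rangle$. Hence $\dot z_v\le\tilde r_v$.
- If $\zeta_v<0$, then $c_v=\min I_v\in\{0,1\}$ and $0\ge\Delta(c_v-d_v)\ge\langle\tilde r_v\rangle$. Hence $\dot z_v\ge\tilde r_v$.
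- If $\zeta_v=0$, then $\Delta(c_v-d_v)=\langle\tilde r_v\rangle$.

In every case,

$$\zeta_v(c_v-d_v)\ge0,\qquad \Delta|c_v-d_v|\le2Q/5. \tag{17}$$

By (5) and (15), $|h_{c_u}-h_{c_v}|\le9\eta/5$ for all $u,v$.

*Step three: the truncations are inactive.* We show that for all $u,v$,

$$|\zeta_v|\le2\eta,\qquad |z_u-z_v|\le4\eta. \tag{18}$$

If $\zeta=0$, this follows from the bounds just proved. Otherwise some $h_{c_v}$ vanishes, so $|h_{c_u}+g_u|\le2\eta$ for every $u$. Since $\zeta_v=\langle z_v\rangle$, it suffices to prove $|z_v|\le2\eta$.

Suppose $z^*=\max_{v,t}z_v(t)>2\eta$, and let $v$ attain this maximum. Then $\zeta_v>0$. The nonnegative function $y=z^*-z_v$ satisfies

$$\dot y\ge-\tilde r_v\ge-Q\Lambda(y)\ge-2Qy.$$

Once positive, $y$ would stay positive. But it is periodic and has a zero, so $y\equiv0$.

Now $0=\dot z_v\le\tilde r_v$, and every term of $\tilde r_v$ is nonpositive. Thus $z_u\equiv z^*$ for all $u\in N_v$, and by strong connectivity for all $u\in V$. Then every $\zeta_u$ is positive and $\tilde r\equiv0$. The first case above gives $d_u=c_u\in\{0,1\}$ for all $u$, although some node is free. This is a contradiction. The argument for the minimum is symmetric, so (18) holds.

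Since $|\zeta_v|<1$, we have $\nu_v=0$. Since $4\eta\le\frac13$ and $e^{1/3}-1<\frac25$, we have $\tilde r_v=r_v(z)$. Therefore

$$\Delta(c_v-d_v)=\langle r_v\rangle,\qquad \dot z_v=\Delta(d_v-\Pi_{c_v})+r_v(z). \tag{19}$$

By Lemma 1(a), $x_v=p_ve^{z_v-\iota t}$ solves (3). A constant multiple of $x$ dominates $i$, which proves the convergence claim.

*Step four: the cost.* Define $\mathcal E_v$ from this periodic $z$ as in Lemma 2. Each node has $\mu_v=1$ or $c_v=d_v$. So (8) and (19) give

$$Y:=n\Delta(\operatorname{cost}(\sigma)-C^*)=\Delta\sum_v\mu_v(c_v-d_v)=\sum_v\mu_v\mathcal E_v.$$

For a vector $F$ of periodic functions, define

$$\|F\|_E^2=\frac12\sum_Ew_{uv}\langle(F_u-F_v)^2\rangle,\qquad \|F\|_V^2=2\sum_v\mu_vQ_v\langle F_v^2\rangle.$$

Lemma 1(b) gives $\|F\|_E\le\|F\|_V$. Write $h_c=(h_{c_v})_v$, $h_d=(h_{d_v})_v$ and $Z=\|z\|_E$. By (16), $\|h_d\|_E^2=M$.

For $|s|\le\frac13$, we have $\phi(s)\le s^2/(2(1-|s|/3))$ and $|e^s-1|\le\frac65|s|$. With (18) and Cauchy–Schwarz, these give

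$$Y\le\frac{Z^2}{1-4\eta/3}\le\frac98Z^2,\qquad \|r\|_V\le\frac{12}5QZ. \tag{20}$$

By (15) and (19), $\|h_c-h_d\|_V\le\|r\|_V/f$. Young's convolution inequality gives $\|g\|_V\le\|r\|_V/(2f)$. Hence

$$\|z-\zeta\|_E\le\sqrt M+\tfrac{18}5\eta Z. \tag{21}$$

To bound the mean part $\zeta$, use (17), (19), Lemma 1(b) and (18):

$$0\le\sum_v\mu_v\zeta_v\langle r_v\rangle=\sum_Ew_{uv}\zeta_v(\zeta_u-\zeta_v)+\sum_v\mu_v\zeta_v\mathcal E_v\le-\|\zeta\|_E^2+2\eta Y.$$

Because $z-\zeta$ has mean zero,

$$\|z-\zeta\|_E^2=Z^2-\|\zeta\|_E^2\ge(1-\tfrac94\eta)Z^2.$$

Combine this with (20) and (21), using $\sqrt{1-x}\ge1-x$ on $[0,1]$:

$$\sqrt M\ge(1-6\eta)Z\ge(1-6\eta)(1-\tfrac43\eta)\sqrt Y\ge(1-8\eta)\sqrt Y.$$

This is the claimed bound on the cost. ∎

### 3.4 Translating the Bounds to Event Rates

**Corollary 1.** *Let $G$ be strongly connected and assume (2).*

*(i) For $\varepsilon>0$, let $f^*(\varepsilon)=\inf\{f>0:C(f)\le C^*+\varepsilon\}$. Then*

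$$\sqrt{\kappa/\varepsilon}-8Q\le f^*(\varepsilon)\le\sqrt{\kappa/\varepsilon}+12Q.$$

*(ii) An effective signal of finite event rate attains $C^*$ if and only if all $d_v$ are equal or all lie in $\{0,1\}$. In that case $C(f)=C^*$ for every $f>0$.*

*Proof.* Part (i) follows from Theorems 1 and 2.

For (ii), Theorem 1 shows that attainment requires $\kappa=0$. Now $\psi(c,c')=0$ exactly when $c=c'$ or $\{c,c'\}=\{0,1\}$. Connectivity gives the stated alternatives.

Under either alternative, all the functions $h_{d_v}$ coincide. Then $z=h_d$ solves (19) with $c=d$, for every period. ∎

**Remark 1 (arbitrary graphs).** Both bounds on $C(f)$ extend to every directed graph with $0<\iota<\beta_+-\lambda$. Average $C^*$ and $\kappa$ over the strongly connected components, weighted by their sizes, and take the largest $Q$. If a component is a single node or fails the left inequality in (2), give it duty cycle $(\iota-\beta_-)_+/\Delta$ and set $\kappa=Q=0$. This duty cycle is optimal for it at every period.

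For the lower bound, deleting edges between components only decreases $i$, so an effective signal is effective on each component. For the upper bound, use one period throughout. System (3) is then periodic and block triangular, so its Floquet multipliers are those of its diagonal blocks. The combined signal is therefore effective.

## 4 Applying the Bounds to the Threshold Rule

### 4.1 A Lower Bound for the Threshold Rule

Under the threshold rule, each node oscillates at its own frequency. Neighbors with almost equal needs can then drift out of phase, which (11) penalizes. Put

$$\omega_v=\Delta d_v(1-d_v),\qquad \omega=\max_v\omega_v.$$

Define $C_{\rm th}(f)$ like $C(f)$, but allow only signals generated by the threshold rule, with any weights $P_v>0$ and any $L\in(0,1)$.

**Theorem 3.** *Let $G$ be strongly connected, assume (2), and suppose $0<d_v<1$ for all $v$. Let $E'$ be the set of edges for which $\omega_u/\omega_v$ is irrational. Then*

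$$\liminf_{f\to\infty}f^2\big(C_{\rm th}(f)-C^*\big)\ge\kappa_{\rm th}:=\frac{\omega^2}{3n\Delta}\sum_{(u,v)\in E'}w_{uv}.$$

*If $E'=E$, then $\kappa>0$ and $\kappa_{\rm th}/\kappa\ge2\omega^2/Q^2$.*

*Proof.* It suffices to consider a sequence of effective runs with $f\to\infty$ and $f^2(\operatorname{cost}-C^*)$ bounded. By (10) and (11), every $R_v$ tends to zero along this sequence.

*Step one: the width of the band.* Put $\ell=\ln(1/L)$ and

$$y_v(t)=\frac1\ell\ln\frac{i_v(t)e^{\iota t}}{LP_v}.$$

Node $v$ switches on at $y_v=1$ and off at $y_v=0$. By (9),

$$\ell\dot y_v=\Delta(d_v-\sigma_v)+\rho_v,\qquad \langle|\rho_v|\rangle=R_v.$$

Let $k_v(t)$ count its switches to $\beta_-$ in $(0,t]$. Define the phase

$$\vartheta_v=\begin{cases}k_v+(1-d_v)y_v,&\sigma_v=0,\\ k_v+1-d_vy_v,&\sigma_v=1.\end{cases}$$

The phase is continuous, and $|\ell\dot\vartheta_v-\omega_v|\le|\rho_v|$. Also $\vartheta_v\le k_v+1$, so $J_v\ge2\vartheta_v-3$. The bound on the event rate gives

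$$\ell\ge\ell_0:=\frac2f\max_v(\omega_v-R_v)=\frac{2\omega+o(1)}f.$$

*Step two: neighbors become independent.* Above the band $[0,1]$ the node is on, and below it the node is off. Hence, almost everywhere,

$$\ell\frac d{dt}\operatorname{dist}(y_v,[0,1])\le-\Delta\min(d_v,1-d_v)\,\mathbf 1_{\{y_v\notin[0,1]\}}+|\rho_v|.$$

Averaging shows that the fraction of time spent outside the band is $O(R_v)=o(1)$.

Inside the band, $y_v=H_v(\vartheta_v)$, where $H_v$ is the 1-periodic tent function with $H_v(0)=0$ and $H_v(1-d_v)=1$. It maps a uniform phase to a uniform point of $[0,1]$.

Fix $(u,v)\in E'$ and integers $(j,k)\ne(0,0)$. The function $\Xi=\exp(2\pi\sqrt{-1}\,(j\vartheta_u+k\vartheta_v))$ is bounded, so $\langle\dot\Xi\rangle=0$. It follows that

$$|j\omega_u+k\omega_v|\,|\langle\Xi\rangle|\le|j|R_u+|k|R_v\to0.$$

The first factor is a nonzero constant. By Weyl's criterion, the long-run distribution of $(\vartheta_u,\vartheta_v)$ modulo 1 tends to the uniform distribution on the torus.

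*Step three: the cost.* We have $z_u-z_v=\ell(y_u-y_v+c)$ for a constant $c$ that depends on the run. Since $\phi$ increases away from zero in both directions, (7) gives

$$\phi(z_u-z_v)\ge\frac{\ell_0^2}{2+3\ell_0}\min\{(y_u-y_v+c)^2,9\}.$$

For independent uniform $y_u,y_v\in[0,1]$, the minimum has mean $c^2+\frac16$ if $|c|\le2$, and mean at least 1 otherwise. These functions are bounded and Lipschitz uniformly in $c$, so their averages converge uniformly in $c$. Thus

$$\langle\phi(z_u-z_v)\rangle\ge\frac{\omega^2/3-o(1)}{f^2}.$$

Summing over $E'$ and using (11) proves the first claim.

If $E'=E$, adjacent nodes have different values $d_v\in(0,1)$, so $\kappa>0$. By (5) and (6), $\kappa\le\frac{Q^2}{6n\Delta}\sum_Ew_{uv}$. This proves the second claim. ∎

When $\kappa>0$, Theorem 3 and Corollary 1 show that the threshold rule needs at least $\sqrt{\kappa_{\rm th}/\kappa}-o(1)$ times the optimal event rate as $\varepsilon\to0$.

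### 4.2 Numerical Examples

The values below are computed from the formulas, without simulation.

**Undirected networks.** Suppose $\gamma_{uv}=\gamma_{vu}$, and suppose the weighted degrees $\Gamma_v=\sum_u\gamma_{uv}$ satisfy $\beta_-<\iota+\Gamma_v<\beta_+$. Then $p=\mu=\mathbf 1$ satisfies Lemma 1, with

$$d_v=\frac{\iota+\Gamma_v-\beta_-}\Delta,\qquad w_{uv}=\gamma_{uv},\qquad Q=\max_v\Gamma_v.$$

Here $\kappa$ is a positively weighted sum of the terms $(\Gamma_u-\Gamma_v)^2$ over the edges. A finite event rate attains $C^*$ exactly when all weighted degrees agree.

**An unbounded gap.** Take the values $\beta_+=0.8$, $\beta_-=0.1$ and $\iota=0.5$ from [1]. Let $G$ be the undirected path on three nodes, with a common attack parameter $\gamma\le0.05$. The leaves have $d_v=(0.4+\gamma)/0.7$, and the center has $d_v=(0.4+2\gamma)/0.7$.

The ratio of their frequencies $\omega_v$ is a nonconstant rational function of $\gamma$ with rational coefficients. So $E'=E$ for every transcendental $\gamma$. For these $\gamma$,

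$$\kappa=\frac{2\gamma^3}{9\Delta}\Big(\frac{13}{49}+O(\gamma)\Big),\qquad \frac{\kappa_{\rm th}}\kappa=\frac{72+O(\gamma)}{325\,\gamma^2}.$$

The limiting ratio of event rates is therefore unbounded as $\gamma\to0$. It exceeds 230 for transcendental $\gamma$ near $0.002$, the attack scale of the undirected experiment in [1]. This comparison concerns the limit $\varepsilon\to0$, not the particular choice $L=0.5$ made there.

**The shift of order $Q$ is necessary.** On the same path, let all nodes use the center's duty cycle. This is effective at every period and has excess cost $2\gamma/(3\Delta)$. A lower bound $\kappa/(f+S)^2$ valid for all $f>0$ therefore requires $S=\Omega(\gamma)=\Omega(Q)$. Theorem 1 has the right order of shift.

**The reported savings.** On every graph, $\dot i_v\ge-\beta_vi_v$. With the values above, every effective signal thus has long-run cost at least $(\iota-\beta_-)/\Delta=4/7\approx0.571$. The costs $0.50$ and $0.53$ in [1] were measured on a finite horizon. They cannot persist at the exact target speed.

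## 5 Conclusion

In the push-based model with known parameters, the least per-node event rate that gives cost $C^*+\varepsilon$ is $\sqrt{\kappa/\varepsilon}+O(Q)$, with an absolute implied constant. A common clock suffices to achieve this rate. Observing the full state can save at most an additive $20Q$ events per node per unit time.

Several questions remain open. Our upper bound does not cover $f<12Q$, and the shape of $C(f)$ in that range is unknown. The exact duty cycles in Theorem 2 come from a fixed-point argument, for which we give no running-time bound. It is also unknown what replaces $\kappa$ under a minimum dwell time, or when the nodes share one event budget.

## References

1. Liu, Z., Lu, W., Lang, Y.: An event-based parameter switching method for controlling cybersecurity dynamics. arXiv:2104.13339 (2021)
2. Li, X., Parker, P., Xu, S.: Towards quantifying the (in)security of networked systems. In: AINA (2007)
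3. Zheng, R., Lu, W., Xu, S.: Preventive and reactive cyber defense dynamics is globally stable. IEEE Trans. Netw. Sci. Eng. 5 (2018)
4. Preciado, V.M., Zargham, M., Enyioha, C., Jadbabaie, A., Pappas, G.J.: Optimal resource allocation for network protection against spreading processes. IEEE Trans. Control Netw. Syst. 1 (2014)
5. Mai, V.S., Battou, A., Mills, K.: Distributed algorithm for suppressing epidemic spread in networks. IEEE Control Syst. Lett. 2 (2018)
6. Hutson, V., Shen, W., Vickers, G.T.: Estimates for the principal spectrum point for certain time-dependent parabolic operators. Proc. Amer. Math. Soc. 129 (2001)
7. Mierczyński, J.: Lower estimates of top Lyapunov exponent for cooperative random systems of linear ODEs. Proc. Amer. Math. Soc. 143 (2015)
8. Monmarché, P., Schreiber, S.J., Strickler, É.: Impacts of tempo and mode of environmental fluctuations on population growth. arXiv:2408.11179 (2024)
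9. Katriel, G.: Dispersal-induced growth in a time-periodic environment. arXiv:2104.01589 (2021)
10. Bogosel, B., Mazari-Fouquer, I., Nadin, G.: Optimisation of space-time periodic eigenvalues. arXiv:2501.02900 (2025)
11. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Math. Program. 133 (2012)
12. Zeile, C., Robuschi, N., Sager, S.: Mixed-integer optimal control under minimum dwell time constraints. Math. Program. 188 (2021)
13. Caponigro, M., Ghezzi, R., Piccoli, B., Trélat, E.: Regularization of chattering phenomena via bounded variation controls. arXiv:1303.5796 (2013)
14. Holmes, D.G., Lipo, T.A.: Pulse Width Modulation for Power Converters. Wiley–IEEE Press (2003)
15. Liu, Q., Zhou, X., Van Mieghem, P.: Pulse strategy for suppressing spreading on networks. arXiv:1904.10883 (2019)
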